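# A SHORT PROOF OF THE OPTIMALITY RESULT FOR UNIFORMITY INSPIRED BANDWIDTH SELECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Youndjé [10] selects the bandwidth of the kernel distribution function estimator by matching leave-one-out estimates with an independent uniform sample. The optimality theorem of that paper says that, in expectation and to first order, the resulting criterion equals the leave-one-out average squared error plus a term free of the bandwidth. We prove this theorem from an exact identity involving only two observations. The proof applies to any continuous distribution, any kernel which is a probability density, any bounded nonnegative weight of positive mean and any deterministic bandwidth tending to zero. Under the original assumptions, it gives a relative error $O(n^{-1/3})$, uniformly over bandwidths between two fixed multiples of $n^{-1/3}$. The consistency theorem of [10] is also proved.

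2010 Mathematics Subject Classification: 62G05.

Keywords and phrases: kernel estimation, bandwidth selection, distribution function, ranks.

## 1. Introduction

Kernel smoothing of the empirical distribution function goes back to the 1960s. Let $X_1,\dots,X_n$, $n\ge 2$, be independent observations with a continuous distribution function $F$, and let $K$ be a probability density. The estimator of Nadaraya [5] with bandwidth $h>0$ is

$$F_h(x)=\frac1n\sum_{i=1}^n H\Big(\frac{x-X_i}{h}\Big),\qquad H(x)=\int_{-\infty}^xK(t)\,dt.$$

Its convergence is studied in Yamato [9], Reiss [7] and Chacón and Rodríguez-Casal [3]. Rules for choosing $h$ are given in Sarda [8], Altman and Léger [1] and Bowman et al. [2]. The rules of Youndjé [10], and the later ones of Oryshchenko [6], exploit the uniform distribution of $F(X_1)$.

The main theorem of [10], numbered Theorem 2 there and here, compares a uniformity criterion with the estimation error. The only proof we know is the original one. It computes the conditional densities of the order statistics and sums them with a binomial identity. Five remainder terms are then bounded, using the Dvoretzky-Kiefer-Wolfowitz inequality, Taylor expansions and the variances of the uniform order statistics. The size of the error itself is taken from the expansion of the mean integrated squared error.

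Our proof needs none of these steps. We subtract the value at $h=0$ and write the sum over order statistics as a sum over the unsorted sample. A rank then appears, and its conditional expectation gives the required expectation exactly.

The tools are classical. Writing a rank as a sum of indicators and conditioning on observations is a standard device for rank statistics (see Hájek [4]). The closest calculations are those of [1] and [6, Appendix B], which concern the expectation of Sarda's criterion. The contribution of this note is the identity (6) below and the proof that it yields.

Section 2 contains the assumptions and the consistency result. The optimality result is stated and discussed in Section 3. The proofs are in the Appendix.

## 2. Assumptions and the Consistency Result

Throughout, $F$ is continuous, so the sample has no ties almost surely. The conditions of [10] are listed below, and each statement specifies the ones it uses.

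(A.1) $K$ is a probability density;

(A.2) $K$ vanishes outside $[-1,1]$;

(A.3) $K$ is even, with a finite and positive second moment;

(A.4) $F$ is of class $C^2$, and both $f=F'$ and $f'$ are bounded;

(A.5) $h=h_n$ is a deterministic sequence tending to $0$.

Define the leave-one-out estimators and their unsmoothed versions by

$$F_{h,-k}(x)=\frac1{n-1}\sum_{j\ne k}H\Big(\frac{x-X_j}{h}\Big),\qquad F_{0,-k}(x)=\frac1{n-1}\sum_{j\ne k}\mathbb 1_{\{X_j<x\}}.$$

Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics. We write $F_{h,-(i)}$ for the estimator which leaves out $X_{(i)}$. Let $V$ be the distribution function of the uniform law on $]0,1[$, and set

$$V_h(x)=\frac1n\sum_{k=1}^n\mathbb 1_{\{F_{h,-k}(X_k)\le x\}},\qquad \hat V_n(x)=\frac1n\sum_{k=1}^n\mathbb 1_{\{F(X_k)\le x\}}.$$

The following is Theorem 1 of [10], with continuity of $F$ in place of (A.4). It is not used in the proof of Theorem 2.

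**Theorem 1.** *If $F$ is continuous and* (A.1) *and* (A.5) *hold, then*

$$\sup_{x\in\mathbb R}|V_h(x)-V(x)|\to0\quad\text{almost surely}.$$

## 3. The Indirect $L^2$ Criterion and the Optimality Result

As in [10], let $U_1,\dots,U_n$ be an i.i.d. uniform sample on $]0,1[$, independent of the data. Denote its order statistics by $U_{(i)}$ and its empirical distribution function by $V_n$. Let $W$ be a bounded, nonnegative, measurable weight function. For $h\ge0$, the criterion and the error are

$$M_n(h)=\frac1n\sum_{i=1}^n\big(F_{h,-(i)}(X_{(i)})-U_{(i)}\big)^2\,W(X_{(i)}),$$

$$L_n(h)=\frac1n\sum_{i=1}^n\big(F_{h,-(i)}(X_{(i)})-F(X_{(i)})\big)^2\,W(X_{(i)}).$$

For $h>0$, these are the weighted Mallows quantities written $\bar d_M^2(V_h,V_n)$ and $\bar d_M^2(V_h,\hat V_n)$ in [10]. We assume that $EW(X_1)>0$. This is implicit in [10], since otherwise both quantities vanish almost surely and the ratio below is undefined.

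Set

$$T=M_n(0)-L_n(0),\qquad Q_n(h)=\left|\frac{E\big(M_n(h)-L_n(h)-T\big)}{EL_n(h)}\right|. \tag{1}$$

The random variable $T$ does not depend on $h$. The effect of smoothing on one pair of observations is described by

$$I=\mathbb 1_{\{X_2<X_1\}},\qquad D_h=H\Big(\frac{X_1-X_2}{h}\Big)-I.$$

Our bound involves two numbers, neither of which depends on $n$:

$$\varepsilon(h)=E\big[|D_h|\,W(X_1)\big],\qquad c=E\big[F(X_1)(1-F(X_1))\,W(X_1)\big].$$

**Theorem 2.** *Let $F$ be continuous, let* (A.1) *hold, and let $W$ be bounded and nonnegative with $EW(X_1)>0$. Let the uniform sample be independent of the data.*

(i) *We have $c>0$, and $\varepsilon(h)\to0$ as $h\to0$. For every $n\ge2$ and every $h>0$ such that $2\varepsilon(h)<c$,*

$$Q_n(h)\le\frac{4\,\varepsilon(h)}{c-2\varepsilon(h)}. \tag{2}$$

*In particular, $Q_n(h_n)\to0$ under* (A.5).

(ii) *Suppose also that* (A.2) *holds and that $F$ has a bounded density $f$. Let $H_n=[An^{-1/3},Bn^{-1/3}]$ with $0<A<B<\infty$. Then*

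$$\sup_{h\in H_n}Q_n(h)=O(n^{-1/3}).$$

Theorem 2 of [10] asserts that $Q_n(h)\to0$ for $h\in H_n$ and for some $T$ free of $h$. It assumes (A.1)-(A.4) and that $W$ has a compact support $[a_0,b_0]$ with $F(a_0)>0$ and $F(b_0)<1$. It is therefore contained in either part of the theorem above. The estimates in [10] give the rate $O(n^{-1/6})$.

The next result, which is not needed for Theorem 2, gives the exact size of the numerator in (1).

**Proposition 1.** *Assume the conditions of Theorem* 2(i) *and* (A.2)-(A.4). *Then, as $h\to0$ and uniformly in $n\ge2$,*

$$E\big(M_n(h)-L_n(h)-T\big)=\frac{h}{n+1}\,(\kappa+o(1)),$$

*where*

$$\kappa=\int|u|K(u)\,du\int f^2(x)W(x)\,dx>0.$$

Under these conditions, the values of the numerator at the two ends of $H_n$ differ by $(\kappa(B-A)+o(1))\,n^{-4/3}$. Changing $T$ does not affect this difference. Hence no choice of $T$ makes the numerator $o(n^{-4/3})$ uniformly on $H_n$.

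In the usual expansion of $EL_n(h)$ (see [10, equation (15)]), the terms depending on $h$ are also of order $n^{-4/3}$ on $H_n$. Thus Theorem 2, here as in [10], is a first-order comparison of expectations. It does not by itself show that $M_n$ and $L_n$ have equivalent minimizers, and we make no such claim. The corresponding difficulty for Sarda's criterion was found in [1], and is traced to a term of order $h/n$ in [6, Appendix B].

## A. Proofs

### A.1. Proof of Theorem 1

Let $F_n$ be the empirical distribution function of the data and let $\|\cdot\|$ be the supremum norm. Let $\omega\le1$ be the modulus of continuity of $F$. Since a continuous distribution function is uniformly continuous, $\omega(t)\to0$ as $t\to0$.

We use the two standard identities

$$F_h(x)=\int F_n(x-hu)K(u)\,du,\qquad F_h(X_k)=\frac{(n-1)F_{h,-k}(X_k)+H(0)}{n}.$$

They give

$$\delta_n:=\max_{k}|F_{h,-k}(X_k)-F(X_k)|\le\frac1n+\|F_n-F\|+\int\omega(h|u|)K(u)\,du.$$

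So $\delta_n\to0$ almost surely, by the Glivenko-Cantelli theorem and dominated convergence. For every $x$, we have $\hat V_n(x-\delta_n)\le V_h(x)\le\hat V_n(x+\delta_n)$. As $V$ is $1$-Lipschitz,

$$\|V_h-V\|\le\|\hat V_n-V\|+\delta_n.$$

The Glivenko-Cantelli theorem, applied to the uniform variables $F(X_k)$, completes the proof. ∎

### A.2. Proof of Theorem 2

The theorem follows from one bound on the numerator and one on the denominator. Both hold for all $n\ge2$ and $h>0$, under the conditions of part (i).

**Lemma 1.** $\ \big|E\big(M_n(h)-L_n(h)-T\big)\big|\le\dfrac{4\,\varepsilon(h)}{n+1}$.

**Lemma 2.** $\ EL_n(h)\ge\dfrac{c-2\varepsilon(h)}{n-1}$.

Dividing the first bound by the second gives (2). Since $0<F(X_1)<1$ almost surely and $EW(X_1)>0$, we have $c>0$. Moreover, $|D_h|\le1$, and $D_h\to0$ as $h\to0$ on the almost sure event $\{X_1\ne X_2\}$. Hence $\varepsilon(h)\to0$ by dominated convergence. This proves (i).

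Under (A.2), $D_h=0$ whenever $|X_1-X_2|>h$. If $f$ is bounded, it follows that

$$\varepsilon(h)\le2h\,\|f\|\,EW(X_1),$$

and (ii) follows from (2). ∎

#### A.2.1. Proof of Lemma 1

Because $(a-u)^2-(a-y)^2=2a(y-u)+u^2-y^2$, the variable $Z=M_n(h)-L_n(h)-T$ equals

$$Z=\frac2n\sum_{i=1}^n\big(F_{h,-(i)}-F_{0,-(i)}\big)(X_{(i)})\,\big(F(X_{(i)})-U_{(i)}\big)\,W(X_{(i)}). \tag{3}$$

By independence, $U_{(i)}$ may be replaced by its mean $i/(n+1)$ when computing $EZ$. We then index the sum by the unsorted observations, so that $i$ becomes the rank

$$R_k=1+\sum_{j\ne k}\mathbb 1_{\{X_j<X_k\}}$$

of $X_k$. Next, we expand $(F_{h,-k}-F_{0,-k})(X_k)$ as an average over $j\ne k$. By exchangeability, every pair $(k,j)$ contributes the same expectation as $(1,2)$. Therefore

$$EZ=2\,E\Big[D_h\Big(F(X_1)-\frac{R_1}{n+1}\Big)W(X_1)\Big]. \tag{4}$$

Given $X_1$ and $X_2$, each of the other $n-2$ observations falls below $X_1$ with probability $F(X_1)$. Thus

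$$E[R_1\mid X_1,X_2]=1+I+(n-2)F(X_1). \tag{5}$$

Substituting (5) in (4), we obtain the exact identity

$$EZ=\frac{2}{n+1}\,E\big[D_h\,\big(3F(X_1)-1-I\big)\,W(X_1)\big]. \tag{6}$$

The lemma follows because $|3F(X_1)-1-I|\le2$. ∎

#### A.2.2. Proof of Lemma 2

Indexing the sum by the unsorted observations and using exchangeability again, we get

$$EL_n(h)=E\big[(F_{h,-1}(X_1)-F(X_1))^2\,W(X_1)\big].$$

Given $X_1$, the variable $F_{h,-1}(X_1)$ is the average of $n-1$ independent copies of $I+D_h$. A mean squared error is at least the variance, so

$$(n-1)\,EL_n(h)\ge E\big[\operatorname{Var}(I+D_h\mid X_1)\,W(X_1)\big].$$

Given $X_1$, the variable $I$ is Bernoulli with mean $F(X_1)$. Dropping the variance of $D_h$ and using $|I-F(X_1)|\le1$, we have

$$\begin{aligned}
\operatorname{Var}(I+D_h\mid X_1)&\ge F(X_1)(1-F(X_1))+2E\big[(I-F(X_1))D_h\mid X_1\big]\\
&\ge F(X_1)(1-F(X_1))-2E\big[|D_h|\mid X_1\big].
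\end{aligned}$$

Multiplying by $W(X_1)$ and taking expectations proves the lemma. ∎

### A.3. Proof of Proposition 1

Let $g(u)=H(u)-\mathbb 1_{\{u>0\}}$. Writing $X_1=x$ and $X_2=x-hu$ in (6) gives

$$\frac{n+1}{h}\,EZ=2\iint g(u)\big(3F(x)-1-\mathbb 1_{\{u>0\}}\big)f(x-hu)\,f(x)W(x)\,du\,dx.$$

The right-hand side does not depend on $n$. The function $g$ is bounded and vanishes outside $[-1,1]$, while $f$ is bounded and continuous. By dominated convergence, the limit as $h\to0$ is obtained by replacing $f(x-hu)$ with $f(x)$. By (A.3), $g(-u)=-g(u)$ for $u\neq0$, so

$$\int g(u)\,du=0,\qquad -\int_0^\infty g(u)\,du=\int_0^\infty(1-H(u))\,du=\frac12\int|u|K(u)\,du.$$

The limit is therefore $\kappa$. It is positive because $\int fW>0$ implies $\int f^2W>0$. ∎
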